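# Time Consistent Behavioral Portfolio Policy over Long Horizons: A Sharp Turnpike Bound and Chaotic Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Li, Li and Shi reduced the time consistent mean-variance policy under piecewise linear risk aversion to a backward recursion for two funds. We ask whether these funds become stationary at long horizons when returns are continuous and i.i.d. and the risk aversion coefficients are constant and positive. Let $s>1$ be the gross risk-free return and $\theta$ the largest one-period Sharpe ratio. We prove that if $\theta^2\le s^2-1$, both funds converge to the fund of the pre-committed policy. This bound cannot be raised. For every $s>1$ and every larger bound, we construct a one-asset market obeying it, together with an interval of large break-even coefficients on which the policy is unique and chaotic. The funds fail to converge for all but countably many coefficients in the interval. Moreover, the waiting times between the dates at which the exposure falls below a fixed level can be prescribed freely from a range of integers.

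**Key Words:** mean-variance formulation, time consistent behavioral portfolio policy, turnpike, chaos.

## 1 Introduction

In the multi-period version of the model of Markowitz (1952), an investor with wealth $X_t$ ranks terminal wealth by
$$\operatorname{Var}_t(X_T)-\gamma_t(X_t)\,\mathbb E_t[X_T].$$
Li and Ng (2000) found the policy that is optimal at time 0. Later selves do not wish to follow it. One therefore often turns to the consistent planning of Strotz (1955), in which each self takes the decisions of later selves as given. Basak and Chabakauri (2010) solved this game for a constant trade-off. Björk, Murgoci and Zhou (2014) and Wu (2013) treated a trade-off proportional to wealth.

Cui, Li, Li and Shi (2014) introduced a behavioral trade-off with a kink at the discounted investment target. Writing $Y_t$ for wealth minus that target, they set
$$\gamma_t(X_t)=\begin{cases}\gamma^+Y_t,&Y_t\ge0\quad\text{(house money)},\\ \gamma^-|Y_t|,&Y_t<0\quad\text{(break-even)},\end{cases}$$
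and also allowed the coefficients to depend on time. They proved that the time consistent policy holds $\mathbf K_t^+Y_t$ above the target and $\mathbf K_t^-Y_t$ below it. Their solution is semi-analytical: the funds $\mathbf K_t^\pm$ come from a recursion with nonconvex minimizations at each step. Piecewise risk aversion has since been studied in continuous time by Cui, Xu and Zeng (2016), and in a mean-field game by Cheng, Liang, Wang and Yu (2026).

Two improvements of this solution suggest themselves in a stationary market. The first is a turnpike theorem, as in expected utility theory (Huberman and Ross, 1983), which would replace the recursion at long horizons by a fixed pair of funds. The second is a monotonicity theorem, since $|\mathbf K_t^-|$ increases with $\gamma^-$ in the three-period example of Cui et al.

We show that a Sharpe ratio bound $\theta\le\bar\theta$ guarantees a turnpike, for all continuous i.i.d. returns and all constant $\gamma^\pm>0$, if and only if
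$$1+\bar\theta^2\le s^2 .$$
Under any larger bound there is a market in which the policy is chaotic for an interval of coefficients. In that market, $|\mathbf K_0^-|$ oscillates exponentially many times in $T$ as a function of $\gamma^-$. The kink is essential, because with a linear trade-off the fund always converges.

Irregular policies are known in other models. Boldrin and Montrucchio (1986) obtain chaos in optimal growth by designing the objective function. Harris and Laibson (2001) discuss nonmonotone consumption rules under hyperbolic discounting. Salizzoni, Hall and Kamgarpour (2025) report cycles and nonconvergence in the Riccati recursions of linear-quadratic games. Here the form of the objective is fixed, the equilibrium is unique, and the chaotic orbit is the one that starts from the terminal condition. To our knowledge, neither the turnpike theorem nor the examples were known for this model.

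Section 2 states the model. Section 3 gives the convergence results, and Section 4 gives the chaotic examples. Section 5 treats the dependence on $\gamma^-$, and Section 6 concludes. The proofs are in the Appendix.

## 2 Market Setting and Problem Formulation

Throughout, a *market* has a constant gross risk-free return $s>1$ and finitely many risky assets whose excess return vectors are independent copies of $\mathbf P$. We assume that $\mathbf P$ has a density, finite second moments and nonzero mean, and that there is no arbitrage. The largest one-period Sharpe ratio $\theta>0$ is given by
$$\theta^2=\mathbb E[\mathbf P]'\operatorname{Cov}(\mathbf P)^{-1}\mathbb E[\mathbf P].$$

With investment target $W$, let $Y_t=X_t-s^{t-T}W$. The position $\mathbf KY_t$ gives $Y_{t+1}=RY_t$, where $R=s+\mathbf P'\mathbf K$. Let $R_\pm$ be the positive and negative parts of $R$, and put
$$L_\pm(\mathbf K)=\mathbb E[R_\pm],\qquad Q_\pm(\mathbf K)=\mathbb E[R_\pm^2],\qquad Q=Q_++Q_- .$$

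We count time backwards and use $y\in\{+,-\}=\{1,-1\}$ for the sign of $Y_t$. Let $g_n^y$ and $h_n^y$ be the first two moments of $Y_T$ given $Y_{T-n}=y$. Let $k_n^y=\mathbf K^y_{T-1-n}$ and $c^y=\gamma^y/2$.

In this notation, Theorem 3.1 of Cui et al. (2014) reads as follows. Start from $g_0^y=y$ and $h_0^y=1$. Then $k_n^y$ is a minimizer of
$$F_n^y=h_n^yQ_++h_n^{-y}Q_--\big(g_n^yL_++g_n^{-y}L_-\big)^2-2c^y\big(g_n^yL_++g_n^{-y}L_-\big),\tag{1}$$
and, with the functions evaluated at $k_n^y$,
$$g_{n+1}^y=g_n^yL_++g_n^{-y}L_-,\qquad h_{n+1}^y=h_n^yQ_++h_n^{-y}Q_- .\tag{2}$$

The last period is a Markowitz problem, and it gives
$$g_1^y=ys+c^y\theta^2,\qquad h_1^y-(g_1^y)^2=(c^y\theta)^2.\tag{3}$$
If $\gamma^\pm>0$, the conditional variances stay positive, so each $F_n^y$ is coercive and has a minimizer. The recursion does not involve $T$. Thus $k_n^\pm$ are also the initial funds for the horizon $T=n+1$.

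Finally, the fund of the pre-committed policy of Li and Ng (2000) is the unique minimizer of $Q$:
$$\mathbf K^*=-s\,\mathbb E[\mathbf P\mathbf P']^{-1}\mathbb E[\mathbf P],\qquad Q^*=Q(\mathbf K^*)=\frac{s^2}{1+\theta^2}.$$

## 3 Turnpike of the Time Consistent Policy

We begin with the case in which there is no kink.

**Proposition 3.1.** *Suppose that the trade-off is linear, that is, $\gamma^-=-\gamma^+$. Then in every market $k_n^+=k_n^-$, and this sequence converges.*

Proof. See Appendix A. □

For the behavioral trade-off, we obtain convergence under a bound on the Sharpe ratio.

**Theorem 3.1.** *Suppose that $1+\theta^2\le s^2$ and $\gamma^+,\gamma^->0$. Then, for every choice of minimizers in (1),*
$$\lim_{n\to\infty}k_n^+=\lim_{n\to\infty}k_n^-=\mathbf K^* .$$

Proof. See Appendix B. □

**Remark 3.1.** The limit does not depend on $\gamma^\pm$. Since $\mathbb E[\mathbf P]'\mathbf K^*<0$, an investor with a surplus and a long horizon takes a position with negative expected excess return, although the trade-off is never negative.

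**Remark 3.2.** The hypothesis says that $Q^*\ge1$, so no position reduces $\mathbb E[Y_t^2]$. The boundary $Q^*=1$ is the uncertainty threshold of Athans, Ku and Gershwin (1977) for this control system.

## 4 Chaos beyond the Threshold

**Theorem 4.1.** *Let $s>1$ and $\bar\theta>\sqrt{s^2-1}$. There is a market with one risky asset, whose return has a piecewise constant density with bounded support and Sharpe ratio $\theta<\bar\theta$, with the following property. There exist $\gamma^+>0$, a compact interval $\Gamma\subset(0,\infty)$ of length $|\Gamma|>0$, positive integers $M,N$, a level $\bar k<0$ and a number $\Delta>0$ such that:*

1. *For every $\gamma^-\in\Gamma$, all minimizers in (1) are unique. They depend continuously on $\gamma^-$, and $k_n^-<0$. The set*
$$\mathcal S(\gamma^-)=\{n\ge1:\ k_n^->\bar k\}=\{n_1<n_2<\cdots\}$$
*is infinite, and $n_1$ and the gaps $n_{i+1}-n_i$ are bounded uniformly in $i$ and $\gamma^-$.*

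2. *For every sequence $j_1,j_2,\ldots$ in $\{N,\ldots,2N\}$, exactly one $\gamma^-\in\Gamma$ has $n_1=M$ and $n_{i+1}-n_i=j_i$ for all $i$. For this coefficient, $k_{n_i}^-\ge\bar k+\Delta$ for all $i$.*

3. *Two coefficients in $\Gamma$ with the same $n_1,\ldots,n_i$ differ by at most $20\cdot5^{-i}|\Gamma|$.*

4. *For all but countably many $\gamma^-\in\Gamma$, the set $\mathcal S(\gamma^-)$ is not eventually periodic, and*
$$\liminf_{n\to\infty} k_n^-\le\bar k<\bar k+\Delta\le\limsup_{n\to\infty} k_n^- .$$

Proof. See Appendix C. □

The two theorems together give the exact bound.

**Corollary 4.1.** *Fix $s>1$ and $\bar\theta>0$. The funds converge in every market with $\theta\le\bar\theta$, for all constant $\gamma^\pm>0$, if and only if $1+\bar\theta^2\le s^2$.*

**Remark 4.1.** The construction places a little probability near the return that carries the investor exactly to the target. Through the kink, this mass almost cancels the curvature of (1), so the position reacts strongly to the continuation moments. A reduction in exposure by one self then makes earlier selves raise theirs. The resulting scalar equation resembles the chaotic neuron of Aihara, Takabe and Toyoda (1990). Part 2 uses the nested interval argument of Li and Yorke (1975). Parts 3 and 4 are in the spirit of the robust chaos of Banerjee, Yorke and Grebogi (1998).

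**Remark 4.2.** The examples are extremal and are not calibrated to data. Their Sharpe ratio is close to $\sqrt{s^2-1}$, negative excess returns are rare, and $\gamma^\pm$ are large. The amplitude $\Delta$ is small, but it does not decay with the horizon.

## 5 Sensitivity Analysis

The monotone dependence on $\gamma^-$ that Cui et al. (2014) observe numerically does not extend to all markets and horizons.

**Corollary 5.1.** *In the setting of Theorem 4.1, let $n\ge M+N$. Then $\Gamma$ contains at least $2^{\lfloor(n-M-N)/(3N)\rfloor}$ disjoint intervals, on each of which $k_n^-$ takes both a value at most $\bar k$ and a value at least $\bar k+\Delta$.*

Proof. Step 6 of Appendix C gives such an interval for each way of writing $n-M$ as an ordered sum of numbers in $\{N,\ldots,2N\}$. Different sums give different sets $\mathcal S\cap[1,n-1]$, so the intervals are disjoint. Begin the sum with $\lfloor(n-M-N)/(3N)\rfloor$ blocks, each equal to $(N,2N)$ or $(2N,N)$. The remainder is at least $N$, so it is a sum of admissible gaps. □

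The example of Cui et al. has $s=1.05$, for which the bound is $\theta^2\le0.1025$. Their Table 2 gives $\theta^2\approx0.27$. A Sharpe ratio bound of that size therefore does not guarantee a turnpike. We make no claim about their particular lognormal law.

## 6 Conclusions

With continuous i.i.d. returns and constant positive coefficients, the behavioral funds converge to the pre-committed fund when $1+\theta^2\le s^2$. Under any weaker bound on the Sharpe ratio, a single risky asset can produce a unique policy that never settles and that depends with exponential sensitivity on the break-even coefficient. Beyond the bound, a turnpike or monotonicity theorem needs further assumptions on the return law or the coefficients.

## Appendix

### Appendix A: The Proof of Proposition 3.1

By induction, $g_n^\pm=\pm g_n$ and $h_n^\pm=h_n$, and both investors minimize the strictly convex function
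$$Q-z_nL^2-2\omega_nL,\qquad L=\mathbb E[R],\quad z_n=g_n^2/h_n\le1,\quad \omega_n=c^+g_n/h_n .$$
The minimizer is $(w_n-s)\mathbb E[\mathbf P\mathbf P']^{-1}\mathbb E[\mathbf P]$, where $w_n=\omega_n+z_nL$. With $r=s$ and $\beta=\theta^2/(1+\theta^2)$, the moments at the minimizer are the following functions of $w=w_n$:
$$L=(1-\beta)r+\beta w,\qquad Q=(1-\beta)r^2+\beta w^2,\qquad Q-L^2=\beta(1-\beta)(w-r)^2.\tag{4}$$
Put $f(w)=wL(w)/Q(w)$. Then (2) gives
$$\omega_{n+1}=\omega_nL/Q,\qquad z_{n+1}=z_nL^2/Q,\qquad \omega_{n+1}+z_{n+1}=f(w_n).\tag{5}$$
Hence $w_{n+1}=f(w_n)+z_{n+1}(L(w_{n+1})-1)$. As $f$ is bounded and $\beta<1$, the sequence $w_n$ is bounded.

The sequence $z_n$ is nonincreasing. If its limit is positive, then $L^2/Q\to1$, and $w_n$ converges by (4).

Otherwise $w_{n+1}=f(w_n)+o(1)$, so $f$ maps the set of limit points onto itself. Since $f(w)$ is a weighted average of $w/s$ and $1$, this set lies in $[0,1]$. The derivative $f'$ has the sign of $(1-\beta)s^2+\beta w(2s-w)$, so $f$ increases on a neighborhood of $[0,1]$. If $x\in[0,1]$ and $f(x)\ne x$, then for large $n$ the sequence can cross $x$ in only one direction. Since $f$ has at most three fixed points, $\liminf w_n=\limsup w_n$. □

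### Appendix B: The Proof of Theorem 3.1

Put $z_n^y=(g_n^y)^2/h_n^y$ and $z_n=\max_yz_n^y$. By (3), $z_1<1$. Let $\underline h_n$ and $\overline h_n$ be the smaller and the larger of $h_n^\pm$. By (2), $\underline h_{n+1}\ge Q^*\underline h_n\ge1$. Write $R^*$ and $Q_\pm^*$ for the values at $\mathbf K^*$. We first establish five facts.

**(a) Decay of $z_n$.** At $k_n^y$, put
$$\varrho_+=L_+/\sqrt{Q_+},\qquad \varrho_-=\sqrt{\Pr(R<0)},\qquad \phi=h_n^{-y}Q_-/h_{n+1}^y.$$
By (2) and the Cauchy–Schwarz inequality,
$$\sqrt{z_{n+1}^y}\le\varrho_+\sqrt{z_n^y(1-\phi)}+\varrho_-\sqrt{z_n^{-y}\phi}\le\sqrt{(\varrho_+^2+\varrho_-^2)z_n}.\tag{6}$$
Here $\varrho_+^2\le\Pr(R>0)$, so $z_n$ is nonincreasing. For $\mathbf K\ne0$ this last inequality is strict, because $R$ has no atoms. By continuity, $\varrho_+^2+\varrho_-^2$ is bounded away from 1 on compact sets that exclude $0$.

**(b) The funds are bounded, and $h_{n+1}^y/h_n^y$ is bounded above and away from zero.** Absence of arbitrage makes $\mathbb E[(t+\mathbf P'\mathbf K)_+^2]$ positive for $t\ge0$ and $(t,\mathbf K)\ne0$. By homogeneity, $Q_+(\mathbf K)\ge(1+\|\mathbf K\|^2)/C$ for some constant $C$. Comparison with $\mathbf K=0$ gives
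$$(1-z_1)h_{n+1}^y-2c^y\sqrt{h_{n+1}^y}\le s^2h_n^y+2c^ys\sqrt{h_n^y}.$$
So $h_{n+1}^y/h_n^y$ is bounded above. It is also at least $Q_+(k_n^y)$, and (b) follows.

**(c) Nonzero positions.** Suppose that $h_n^y\to\infty$ along a subsequence. Suppose also that either $R^*\ge0$ almost surely, or $h_n^{-y}/h_n^y$ is bounded along the subsequence. Then $\liminf\|k_n^y\|>0$ along it.

If not, pass to a further subsequence with $k_n^y\to0$ and $z_n^y\to z<1$. A variance is at least the expected conditional variance, so
$$\liminf F_n^y(k_n^y)/h_n^y\ge(1-z)s^2 .$$
Now take $\mathbf K=t\mathbf K^*$ with small $t>0$, and let $\beta=\theta^2/(1+\theta^2)$. Then $\mathbb E[R]=s(1-t\beta)$ and $Q=s^2(1-2t\beta)+O(t^2)$. Both $L_-$ and $Q_-$ are $O(t^2)$, and they vanish if $R^*\ge0$. Therefore
$$\limsup F_n^y(t\mathbf K^*)/h_n^y\le(1-z)s^2(1-2t\beta)+O(t^2),$$
which contradicts optimality.

**(d) Two consequences.** If $h_n^y/h_n^{-y}\to\infty$, then $\phi\to0$. So (c) and the first inequality in (6) give $z_n^y\to0$.

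Suppose instead that $\underline h_n\to\infty$, and that either $R^*\ge0$ or $\overline h_n/\underline h_n\not\to\infty$. Then (c) and (6) show that $z_n$ falls by a fixed factor infinitely often, so $z_n\to0$.

**(e) Comparison with $\mathbf K^*$.** If $h_n^y\to\infty$ and $z_n^y\to0$, the inequality $F_n^y(k_n^y)\le F_n^y(\mathbf K^*)$ gives
$$h_{n+1}^y\le(1+o(1))\big(h_n^yQ_+^*+h_n^{-y}Q_-^*\big).\tag{7}$$

We now distinguish two cases.

*Case 1: $Q_-^*=0$.* Then $R^*>0$ almost surely. For $x^*>0$ and $x\ne x^*$ we have $x_+^2>(x^*)^2+2x^*(x-x^*)$. Since $\mathbb E[R^*\mathbf P]=0$, it follows that $\mathbf K^*$ is the unique minimizer of $Q_+$, with value $Q^*\ge1$. Thus each sequence $h_n^y$ is nondecreasing.

If $h_n^y$ is bounded, then $Q_+(k_n^y)\le h_{n+1}^y/h_n^y\to1\le Q^*$. If it is unbounded, one of the two parts of (d) gives $z_n^y\to0$, and (7) gives $Q_+(k_n^y)\le Q^*+o(1)$. In both situations $k_n^y\to\mathbf K^*$.

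*Case 2: $Q_-^*>0$.* Since $Q(k_n^y)\le\overline h_{n+1}/\underline h_n$, it suffices to show that this ratio is at most $Q^*+o(1)$.

Suppose first that $\underline h_n$ is bounded, which forces $Q^*=1$. The fund $k$ that produces $\underline h_{n+1}$ satisfies
$$\underline h_{n+1}\ge\underline h_nQ(k)+(\overline h_n-\underline h_n)\min\{Q_+(k),Q_-(k)\}.$$
Hence $k\to\mathbf K^*$, and then $\overline h_n-\underline h_n\to0$. The ratio therefore tends to 1.

Suppose next that $\underline h_n\to\infty$, and put $\tau_n=\overline h_n/\underline h_n$. If $\tau_n\to\infty$, then by (b) one fixed $y$ eventually gives the larger moment. By (d) and (7), $\overline h_{n+1}/\overline h_n\le Q_+^*+o(1)$. Since $Q_+^*<Q^*\le\underline h_{n+1}/\underline h_n$, this is a contradiction.

So (d) gives $z_n\to0$, and (7) gives
$$Q^*\tau_{n+1}\le\overline h_{n+1}/\underline h_n\le(1+o(1))\big(Q^*+\max\{Q_+^*,Q_-^*\}(\tau_n-1)\big).$$
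The maximum is less than $Q^*$. Hence $\tau_n\to1$, and the required bound follows. □

### Appendix C: The Proof of Theorem 4.1

We first find a two-point market in which the recursion approaches a stable stationary state. We then perturb it and reduce the perturbed recursion to a scalar equation.

#### Step 1. Coordinates

Multiplying $g$ and $c$ by a positive number, and $h$ by its square, does not change the minimizers. From $n=1$ on, we rescale so that $c^+=1$.

Describe the state by $\xi=(\omega^+,\omega^-,\chi,\zeta)$, where $h^y=\zeta e^{y\chi}$ and $g^y=\omega^yh^y$. Put
$$\hat g^y=\omega^ye^{y\chi}L_++\omega^{-y}e^{-y\chi}L_-,\qquad \hat h^y=e^{y\chi}Q_++e^{-y\chi}Q_- .$$
Investor $y$ minimizes $J^y=\hat h^y-\zeta(\hat g^y)^2-2c^y\hat g^y$, and the next state is
$$\Psi(\xi,k^+,k^-)=\Big(\frac{\hat g^+}{\hat h^+},\ \frac{\hat g^-}{\hat h^-},\ \frac12\log\frac{\hat h^+}{\hat h^-},\ \zeta\sqrt{\hat h^+\hat h^-}\Big).$$
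These formulas extend across $\zeta=0$.

Call a state *symmetric* if $\omega^\pm=\omega$ and $\chi=0$, and then put $z=\omega^2\zeta$. If also $c^-=1$, both investors minimize $Q-zL^2-2\omega L$, where now $L=\mathbb E|R|$.

#### Step 2. The reference orbit

Let $\sigma=\pm1$ be a random sign with mean $m$. Take $P=s-r\sigma$, where $r\le1$ is close to 1, and take $c^\pm=1$. This auxiliary law is not a market in the sense of Section 2, but the recursion is defined for it. Put
$$\alpha=\mathbb E[\sigma P]=sm-r,\qquad S=\mathbb E[P^2],\qquad \beta=\alpha^2/S .$$
Since $R=r\sigma+(k+1)P$, we have $\min Q=(1-\beta)r^2$. The Sharpe ratio $\theta_r$ therefore satisfies $1+\theta_r^2=s^2/((1-\beta)r^2)$.

Fix $m>1/s$ so close to $1/s$ that, at $r=1$,
$$0<\beta<0.001,\qquad m<1-\beta,\qquad \theta_1<\bar\theta .$$

*Localization.* Let $\bar z=\bar\theta^2/(1+\bar\theta^2)$. At $r=1$, in a symmetric state with $\omega+z=1$ and $0\le z\le\bar z$,
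$$J^y+1-z=\operatorname{Var}|R|+(1-z)(L-1)^2\ge(1-\bar z)\,\mathbb E[(|R|-1)^2].$$
Both sides vanish at $k=-1$. The right side vanishes nowhere else and grows quadratically.

Small changes in $\xi$, in $c^y$, and in $P$ in mean square alter $J^y$ by at most a small multiple of $1+k^2$. Hence this segment of states has a neighborhood $\mathcal U$ on which, for all nearby $P$ and $c^y$, every global minimizer lies in
$$\mathcal K=\{k:\ |k+1|<1/(2s+2)\}.$$

For the reference law, $R$ has the sign $\sigma$ on $\mathcal K$. After shrinking $\mathcal U$, the function $J^y$ is a uniformly convex quadratic on $\mathcal K$. The reference recursion is thus a smooth map $\Phi$ on $\mathcal U$.

In a symmetric state, the first-order condition gives
$$k=-1+(w-r)\alpha/S,\qquad w=\omega+zL,$$
and (4) and (5) hold with the present $r$ and $\beta$.

*Convergence.* Take $r<1$. Let $w^\circ>1$ solve $L=Q$, that is,
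$$\beta w^\circ(w^\circ-1)=(1-\beta)r(1-r).$$
Let $\lambda=L(w^\circ)=Q(w^\circ)$. By (4), $0<\lambda<1$. Both $w^\circ$ and $\lambda$ tend to 1 as $r\uparrow1$.

Start the reference orbit $\xi_n^0$ at the symmetric state with $\omega_1=1/(1+\theta_r^2)$ and $z_1=1-\omega_1$. For $d_n=w^\circ-w_n$ we have
$$(1-\beta z_n)d_n=w^\circ-(\omega_n+z_n)+(1-\lambda)z_n.\tag{8}$$
Here $\omega_1+z_1=1$, while $\omega_{n+1}+z_{n+1}=f(w_n)$ and $z_n\le\bar z$.

At $r=1$ we have $f'(1)=1-\beta<1-\beta\bar z$. So there is $\vartheta<1$ with $0<f'(w)\le\vartheta(1-\beta\bar z)$ for all $(w,r)$ near $(1,1)$. Equation (8) shows that $d_1$ is positive and tends to 0 as $r\uparrow1$. Inductively,
$$0<d_{n+1}\le\vartheta d_n+2(1-\lambda)z_{n+1}.$$
Thus $\sup_nd_n\to0$ as $r\uparrow1$, and for $r$ close to 1 the orbit stays in a compact subset of $\mathcal U$.

If $z_n$ had a positive limit, (4) and (5) would give $w_n\to r$ and $\omega_{n+1}/\omega_n\to1/r>1$. This is impossible because $\omega_n$ is bounded. So $z_n\to0$, $d_n\to0$ and $z_{n+1}/z_n\to\lambda$.

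For $r$ close to 1 we have $f'(w^\circ)<\lambda$. Dividing (8) by $z_n$ then shows that $d_n/z_n$ has a positive limit. Writing $k_n^0$ for the reference funds and $k^\circ$ for their limit, we obtain
$$\xi_n^0\to\xi^\circ=(w^\circ,w^\circ,0,0),\qquad k_n^0<k^\circ\ \text{ for all }n\ge1,\qquad \frac{k^\circ-k_{n+1}^0}{k^\circ-k_n^0}\to\lambda.\tag{9}$$

#### Step 3. The response to a change of position

At the stationary state, let $\mathbf A=D\Phi$ and $\mathbf B_y=\partial\Psi/\partial k^y$. Let $\ell_y$ be the derivative of investor $y$'s minimizer with respect to $\xi$. Define
$$p_j=-\ell_y\mathbf A^{j-1}\mathbf B_y,\qquad \tilde p_j=-\ell_y\mathbf A^{j-1}\mathbf B_{-y}\qquad(j\ge1).$$
By symmetry, these numbers do not depend on $y$.

The last row of $\mathbf A$ is $(0,0,0,\lambda)$, and the last entry of $\mathbf B_y$ is zero. So $p_j$ and $\tilde p_j$ involve only the $3\times3$ block of $\mathbf A$ on $\{\zeta=0\}$.

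On this hyperplane the first-order condition is $\mathbb E[e^{y\sigma\chi}P(R-\sigma\omega^{y\sigma})]=0$. At $r=1$, the stationary values are $R=\sigma$ and $\omega^\pm=1$, and linearization gives
$$dk^y=\frac{\mathbb E[\sigma P\,d\omega^{y\sigma}]}{S},\qquad d\omega^y_{\rm next}=\mathbb E[d\omega^{y\sigma}]-\alpha\,dk^y,\qquad d\chi_{\rm next}=m\,d\chi+\alpha(dk^+-dk^-).$$

Put $\beta'=\alpha(s-m)/S>0$. The sum $d\omega^++d\omega^-$ is multiplied by $1-\beta$ at each step. The difference is multiplied by $m-\beta'=(1-\beta)/s$. The third eigenvalue is $m$. Consequently, at $r=1$,
$$p_j=\tfrac12(1-\beta)^{j-1}(\beta+\beta's^{1-j}),\qquad \tilde p_j=\tfrac12(1-\beta)^{j-1}(\beta-\beta's^{1-j}).$$
The sums $p=\sum p_j$ and $\tilde p=\sum\tilde p_j$ satisfy
$$1-p=\tilde p=\frac{1-m}{2(1-m+\beta')}>0 .$$

The eigenvalue $1-\beta$ is simple and strictly dominant in the block. Let $\varrho$ be its continuation in $r$. By the spectral decomposition, $p_j/\varrho^{j-1}$ is continuous at $r=1$ uniformly in $j$, and it has a limit as $j\to\infty$.

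We can therefore fix $r<1$, then $q\in(\lambda,1)$, and then $N$, so that all the conclusions above hold, $\theta_r<\bar\theta$, $\lambda>0.998$, $1-p>0$, $\tilde p>0$, and
$$0<p_{j+1}\le qp_j\ \ (j\ge1),\qquad p_{j+1}\ge0.995\,p_j\ \ (j\ge N),\qquad q^N\le0.01.\tag{10}$$
The full matrix $\mathbf A$ now has spectral radius less than 1. We use a norm in which $\|\mathbf A\|<1$.

#### Step 4. The market

Define the constants
$$\delta=\frac{1-q}{3},\qquad G=\frac{3}{\delta p_{2N}},\qquad \eta=\frac1{1+G},\qquad \Lambda=\frac4\eta,\qquad e_0=-\frac{(1-\eta)\Lambda}2,$$
$$\nu_0=\frac{3+\Lambda\sum_j|\tilde p_j|}{1-p+\tilde p},\qquad \kappa=e_0(1-p-\tilde p)+(1-p)\nu_0-1 .$$
For a large multiple $M$ of 4, put
$$\epsilon=\tfrac23(k^\circ-k_M^0),\qquad \bar k=k^\circ+\epsilon\kappa,\qquad D_n=(k^\circ-k_n^0)/\epsilon .$$
Thus $D_M=3/2$, and $\epsilon\to0$ as $M\to\infty$.

The law of $P$ has three parts:

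- A *cluster* with constant density $\varphi=(1-\eta)S|k^\circ|^3/(2w^\circ s^2)$ on the interval $\{-s/k:\ \bar k\le k\le\bar k+\epsilon\Lambda\}$.
- Mass $\epsilon^2$, spread uniformly on $[-1,0]$.
- The remaining mass $1-\pi$, with the law of $s-r\sigma+\epsilon U$, where $U$ is independent and uniform on $[-1,1]$.

Here $\pi=O(\epsilon)$. The law takes both signs, so there is no arbitrage. Its Sharpe ratio is $\theta_r+O(\epsilon)<\bar\theta$.

For $\mu\in[1,2]$, set
$$\nu=\nu_0+\frac{\mu-1}{1-p},\qquad c^-=1+\frac{\epsilon\nu S}{w^\circ\alpha},\qquad \gamma^+=\frac2\epsilon,\qquad \gamma^-=\frac{2c^-}\epsilon .$$
Thus $c^-$ is the rescaled coefficient of Step 1. The coefficient $\gamma^-$ is an increasing affine function of $\mu$, and $\Gamma$ is its range.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform in $n$ and $\mu$. At the end we fix one sufficiently large $M$.

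#### Step 5. Reduction to a scalar equation

*Closeness to the reference orbit.* By (3), the rescaled initial state is $\xi_1=\xi_1^0+O(\epsilon)$.

On $\mathcal K$, the functions $L_\pm,L_\pm',Q_\pm,Q_\pm',Q_\pm''$ differ from their reference values by $O(\epsilon)$. Also $L_\pm''=\varphi s^2/|k|^3$ on $(\bar k,\bar k+\epsilon\Lambda)$, and $L_\pm''=0$ elsewhere in $\mathcal K$.

By uniform convexity of the reference objective, every minimizer at a state $\xi$ near the reference orbit is within $O(\epsilon)$ of the reference minimizer at $\xi$. The next state is then $\Phi(\xi)+O(\epsilon)$. The map $\Phi$ is a contraction on a neighborhood of $\xi^\circ$, which the reference orbit enters after a fixed number of steps. Hence, for every choice of minimizers,
$$\xi_n=\xi_n^0+O(\epsilon),\qquad k_n^y=k_n^0+O(\epsilon)\qquad(n\ge1).\tag{11}$$

By (9), $\min_{n\le M/2+1}D_n\to\infty$. So all minimizers lie to the left of $\bar k$ for $1\le n\le M/2+1$. Also $0.995\le D_{n+1}/D_n\le q$ for $n\ge M/2$.

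*Local expansion.* For $n\ge M/4$, the states and funds lie in a ball of radius $o(1)$ about $(\xi^\circ,k^\circ)$. Put
$$u(k)=(1-\eta)\min\{(k-\bar k)_+/\epsilon,\ \Lambda\}.$$
Let the subscript 0 denote the reference law, with the same $c^y$. On this ball,
$$\partial_kJ^y=\partial_kJ_0^y-2S\epsilon\big(u(k)+e_0\big)+o(\epsilon),\qquad \Psi=\Psi_0+o(\epsilon).\tag{12}$$

To verify (12), note that $R=o(1)$ on the cluster. So the cluster contributes $o(\epsilon)$ to $L_\pm$, $Q_\pm$ and $Q_\pm'$. Its contributions to $L_+'$ and $L_-'$ are, up to $O(\epsilon^2)$,
$$\frac{S\epsilon}{2w^\circ}\,u(k)\qquad\text{and}\qquad\frac{S\epsilon}{2w^\circ}\big(u(k)+2e_0\big).$$
These give the displayed term. The factor $1-\pi$ changes $\partial_kJ^y$ by only $o(\epsilon)$, because $\partial_kJ_0^y$ and $\zeta$ are $o(1)$. The same factor cancels in the first three coordinates of $\Psi$, and it multiplies $\zeta=o(1)$ in the fourth. The other changes of the law contribute $O(\epsilon^2)$.

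Both remainders in (12) have Lipschitz constant $o(1)$ in the state, the funds and $c^-$. Indeed, by the derivative bounds above, the only derivative that changes by more than $O(\epsilon)$ is $\partial_k^2J^y$ on $(\bar k,\bar k+\epsilon\Lambda)$. It changes by $-2S(1-\eta)+o(1)$, which the term in $u$ accounts for.

*Uniqueness.* On the interval allowed by (11), the function $J^y$ is strictly convex. For $n\le M/2$ this holds because the interval lies to the left of $\bar k$. For larger $n$ it holds because $\partial_k^2J^y\ge2S\eta-o(1)$. So the minimizers are unique, and by induction they are continuous in $\mu$. They are negative for $n\ge1$, since they lie in $\mathcal K$. The last-period fund $k_0^-$ is negative because $\mathbb E[P]>0$.

*The scalar equation.* For $n\ge1$, put
$$u_n^y=u(k_n^y),\qquad x_n^y=(k_n^y-\bar k)/\epsilon-u_n^y,\qquad I_n^+=u_n^++e_0,\qquad I_n^-=u_n^-+e_0+\nu,$$
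and set $u_n^y=0$ for $n\le0$. The number $x_n^y$ has the sign of $k_n^y-\bar k$.

Subtract the reference equations from (12) and use (11). For $n\ge M/4$, the bounded vector $v_n=(\xi_n-\xi_n^0)/\epsilon$ satisfies
$$\frac{k_n^y-k_n^0}{\epsilon}=\ell_yv_n+I_n^y+o(1),\qquad v_{n+1}=\mathbf Av_n+\sum_y\mathbf B_yI_n^y+o(1).\tag{13}$$
Iterate from $M/4$, using $\|\mathbf A\|<1$ and the definition of $\kappa$. For $n\ge M/2$ this gives
$$x_n^-=\mu-D_n-\sum_{j\ge1}\big(p_ju^-_{n-j}+\tilde p_ju^+_{n-j}\big)+o(1),$$
$$x_n^+=\mu-(1-p+\tilde p)\nu-D_n-\sum_{j\ge1}\big(p_ju^+_{n-j}+\tilde p_ju^-_{n-j}\big)+o(1).$$

The choice of $\nu_0$ makes $x_n^+\le-1+o(1)$, so $u_n^+=0$ for all $n$. It follows that $x_n^-\le3<\eta\Lambda$, so the cap $\Lambda$ is never reached. Dropping the superscript $-$, we have $u_n=0$ for $n\le M/2+1$, and
$$x_n=\mu-E_n+o(1),\qquad E_n=D_n+\sum_{j\ge1}p_ju_{n-j},\qquad u_n=G(x_n)_+\qquad(n\ge M/2).\tag{14}$$
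The set $\mathcal S$ is $\{n:x_n>0\}$.

*Differences.* For parameters $\mu\ne\mu'$, write $[x_n]=(x_n(\mu)-x_n(\mu'))/(\mu-\mu')$, and likewise for other quantities. Let $V_n=1+\max_{l<n}|[u_l]|$. We claim that
$$[x_n]=1-\sum_{j\ge1}p_j[u_{n-j}]+o(1)V_n\qquad(n\ge M/2),\tag{15}$$
uniformly in $\mu,\mu'$.

Up to time $M/2$, the funds of both orbits lie to the left of $\bar k$. The recursion there is a smooth map that is $C^1$-close to the reference map. The contraction argument for (11) therefore gives $[v_n]=O(1)$ in this range.

For $n\ge M/4$, subtract the two copies of (12). By the Lipschitz bounds on the remainders, the divided differences satisfy (13) with errors $o(1)(1+\|[v_n]\|+|[u_n]|)$. Since $\|\mathbf A\|<1$, this gives $[v_n]=O(V_n)$. Since $|[u_n]|\le G|[x_n]|$, it also gives $[u_n]=O(V_n)$. Iterating from $M/4$ and using $(1-p)[\nu]=1$ proves (15).

#### Step 6. Parts 1 and 2

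Take $M$ so large that the error in (14) is less than $\delta$. By (10), $E_{n+1}\le qE_n+p_1u_n$. If $n\in\mathcal S$, then $E_n\le3$ and $u_n\le3G$. Between elements of $\mathcal S$, the number $E_n$ decays geometrically, and $E_n\le1/2$ forces $n\in\mathcal S$. This proves the rest of part 1.

Now prescribe $n_1=M$ and $n_{i+1}=n_i+j_i$, and put $\delta'=1/(2Gp_N)<\delta$. We construct nested compact intervals $\mathcal I_i\subset[1,2]$ with two properties:

- For every $\mu\in\mathcal I_i$, we have $\mathcal S\cap[1,n_i]=\{n_1,\ldots,n_i\}$.
- The function $x_{n_i}$ maps $\mathcal I_i$ onto $[\delta',\delta]$.

We use the following fact. If the range of a continuous function on a compact interval contains a compact interval, then some compact subinterval is mapped exactly onto it.

Start with $\mathcal I_0=[1,2]$. Given $\mathcal I_i$, put
$$\hat E_n=D_n+\sum_{l\le i}p_{n-n_l}u_{n_l}$$
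for $n>n_i$, with the convention $n_0=M/2$.

The range of $\mu-\hat E_{n_{i+1}}$ on $\mathcal I_i$ contains $[-\delta,2\delta]$. For $i=0$, this holds because $D_M=3/2$. For $i\ge1$, where $x_{n_i}=\delta$ we have
$$\hat E_{n_{i+1}}\ge Gp_{2N}\delta=3,$$
and where $x_{n_i}=\delta'$ we have
$$\hat E_{n_{i+1}}\le3q^N+Gp_N\delta'\le0.53 .$$

Choose a subinterval $\mathcal I'$ on which the range is exactly $[-\delta,2\delta]$. On it, for $n_i<n<n_{i+1}$,
$$\hat E_n\ge(\mu-2\delta)/q\ge\mu+\delta .$$
By (14) and induction on $n$, none of these $n$ lies in $\mathcal S$. Hence $E_{n_{i+1}}=\hat E_{n_{i+1}}$, and the range of $x_{n_{i+1}}$ on $\mathcal I'$ contains $[0,\delta]$. This yields $\mathcal I_{i+1}\subset\mathcal I'$. The intervals $\mathcal I'$ are those used in Corollary 5.1.

A point of $\bigcap_i\mathcal I_i$ realizes the prescribed sequence. This proves existence in part 2, with
$$\Delta=\epsilon\min\{\delta',\ 1/(2+2Gp)\}.$$
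Uniqueness follows from part 3.

#### Step 7. Parts 3 and 4

Fix any $\mu$, and let $j_i=n_{i+1}-n_i$ be its gaps. Put $\Pi_i=Gp_{j_i}$. Call the gap $j_i$ *long* if $j_i>N$, and *short* otherwise. A short gap has $\Pi_i\ge3/\delta\ge90$.

Suppose that $j_i$ is long. Then $x_{n_{i+1}-1}\le0$, and (10) and (14) give
$$E_{n_{i+1}}\ge0.995\,E_{n_{i+1}-1}\ge0.995\mu-o(1),\qquad x_{n_{i+1}}\le0.01\mu .$$
The same argument gives $x_{n_1}\le0.01\mu$. On the other hand,
$$E_{n_{i+1}}\le0.01E_{n_i}+\Pi_ix_{n_i},\qquad E_{n_i}\le\mu+o(1).$$
So a long gap has $\Pi_ix_{n_i}\ge0.97\mu$.

Call $i$ *exceptional* if $i\ge2$, the gap $j_{i-1}$ is short and $j_i$ is long. Call it *ordinary* otherwise. We have shown that $\Pi_i\ge90$ for ordinary $i$. Since $x_{n_i}\le\mu+o(1)$, we have $\Pi_i\ge0.9$ for exceptional $i$. The index 1 is ordinary, and no two consecutive indices are exceptional.

Now let $\mu'\ne\mu$, and consider the indices $i$ for which the two parameters share $n_1,\ldots,n_i$. Put
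$$Z_i=|[x_{n_i}]|,\qquad H_i=\sum_{l<i}q^{n_i-n_l}Z_l .$$
At the shared times $[u_n]=G[x_n]$, and between them $[u_n]=0$. So (15) and (10) give $Z_1\ge0.9$ and
$$Z_{i+1}\ge\Pi_i(Z_i-H_i)-1-o(1)\max_{l\le i}Z_l,\qquad H_{i+1}=q^{j_i}(H_i+Z_i).$$

We prove by induction that $H_i\le Z_i/10$, that $Z_{i+1}\ge50Z_i$ for ordinary $i$, and that $Z_{i+1}\ge Z_i/2$ for exceptional $i$. The earlier steps of the induction give $Z_i\ge0.9$ and $\max_{l\le i}Z_l\le2Z_i$. They also give $Z_i\ge45$ when $i$ is exceptional.

- If $i$ is ordinary, then $Z_{i+1}\ge80Z_i-1\ge50Z_i$ and $H_{i+1}\le1.1Z_i$.
- If $i$ is exceptional, then $Z_{i+1}\ge0.8Z_i-1\ge Z_i/2$. Since $j_i$ is long, $H_{i+1}\le0.011Z_i$.

In both cases $H_{i+1}\le Z_{i+1}/10$, which completes the induction.

It follows that $Z_i\ge0.9\cdot5^{i-1}$. Both values of $x_{n_i}$ lie in $(0,3]$, so
$$|\mu-\mu'|\le3/Z_i\le20\cdot5^{-i}.$$
This proves part 3.

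In particular, $\mathcal S(\gamma^-)$ determines $\gamma^-$. There are only countably many eventually periodic sets. For every other coefficient, $\mathcal S$ has infinite complement, so $\liminf k_n^-\le\bar k$.

Finally, let $\bar x=\limsup x_n\ge0$. Equation (14) gives $\bar x\ge\mu-Gp\bar x-\delta$, and so $\bar x\ge1/(2+2Gp)$. Hence $\limsup k_n^-\ge\bar k+\Delta$, which proves part 4. □
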